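# Asymptotic Controllability and Memoryless Practical Tracking over Independent Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Clarke, Ledyaev, Sontag and Subbotin states that every asymptotically controllable system can be stabilized by a memoryless sample-and-hold feedback. It samples the whole state at once. We ask whether the theorem survives when the state coordinates reach the controller over independent asynchronous networks. In general it does not: it fails for a smooth planar single-input system and two networks, however fast they are. It does survive, in the semiglobal practical sense, if one input is affine and unconstrained and, wherever the tracking error is nonzero, some admissible velocity is linearly independent of that input's vector field. This covers all control-affine systems with two independent unconstrained inputs. For this class, open-loop controllability to a bounded reference is necessary and sufficient for tracking, for every assignment of the coordinates to networks, and the controller is a finite lookup table of quantized measurements. We assume that the full state is measured, that the actuators are wired to the controller, and that each delay is at most one third of the current sampling interval.

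## I. Introduction

In many networked control systems, the sensors are spread over several networks, each with its own sampling instants and delays. The entries of the vector held by the controller are then measured at different times. This vector need not be a state that the plant has ever visited.

The usual treatment is emulation [2], [3], [4]. Ren, Dimarogonas and Jungers [1] develop it for quantized, event-triggered tracking over independent asynchronous networks. They assume a continuous controller and a Lyapunov function that tolerates the network-induced errors, and they bound the admissible sampling periods and delays. This leaves open which plants can be controlled over such networks in the first place. Many controllable plants admit no continuous stabilizing state feedback [5].

For one network the answer is classical. Asymptotic controllability implies stabilization by a memoryless, possibly discontinuous, sample-and-hold feedback [6]; see also [7], [8]. If that feedback must tolerate arbitrary small measurement errors, a smooth control-Lyapunov function is necessary [9], and the obstructions return. Errors that are small compared with the holding time can be tolerated [10], [11], and a controller with its own clock or with hysteresis variables can be made robust [10], [12]. Whether memory is needed has recently been studied for switched linear systems [13].

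These results do not settle the memoryless problem over independent networks. There the error is as large as the motion during one sampling interval, while the time between two updates can be arbitrarily short. To our knowledge, the problem has not been resolved before.

This paper makes two contributions, for sensor networks with the delay bound stated in the abstract. The first, Theorem 1, shows that controllability is necessary and sufficient for memoryless semiglobal practical tracking under a pointwise rank condition involving one unconstrained affine input. No continuous controller, Lyapunov function or relation between sensors and actuators is assumed. The feedback stores its last decision in the position of the plant along that input's vector field. The second, Theorem 2, shows that neither the rank condition nor the absence of an input bound can simply be dropped. In particular, the theorem of [6] is false over two networks.

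Section II collects preliminaries, and Section III formulates the problem. Section IV builds a Lyapunov function. Section V designs the feedback and proves both theorems. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. State spaces are products of copies of $\mathbb R$ and $\mathbb T$, and $|x-x'|$ is the flat distance. We write $a_+:=\max\{a,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as usual. By [16, Prop. 7], every $\mathcal{KL}$ function is bounded above by one of the form
$$\beta(s,t)=\alpha_1^{-1}\big(e^{-t}\alpha_2(s)\big),\qquad \alpha_1,\alpha_2\in\mathcal K_\infty. \tag{1}$$
Exponential bounds have this form.

We will twice need well-separated objects that block many curves. The following standard random selection provides them. Related random constructions are used for dense forests [15].

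**Lemma 1.** *Let a finite graph have degrees at most $\Delta$, and consider $m$ sets of at least $l$ vertices each. If*
$$m\exp\!\big(-2^{-\Delta-1}l/(\Delta^2+1)\big)<1,$$
*then some set of pairwise nonadjacent vertices meets all of them.*

*Proof.* Mark the vertices independently with probability $1/2$, and keep each marked vertex that has no marked neighbor. Each given set contains at least $l/(\Delta^2+1)$ vertices at mutual graph distance three or more. These are kept independently, each with probability at least $2^{-\Delta-1}$. A union bound completes the proof. ∎

## III. Problem Formulation

### A. Tracking Problem

Consider a plant and a reference generator
$$\dot x_{\rm p}=f_{\rm p}(x_{\rm p},u),\quad u\in U,\qquad\qquad \dot\xi=f_{\rm r}(\xi),\quad \xi\in\Omega,$$
where $\Omega$ is compact and forward invariant. The reference $x_{\rm r}(\xi)$ is continuous in $\xi$, and $\eta:=x_{\rm p}-x_{\rm r}(\xi)$ is the tracking error. Stabilization of the origin is the case $x_{\rm r}=0$ without a generator.

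With $x:=(x_{\rm p},\xi)$, of dimension $n$, we write
$$\dot x=F(x,u),\qquad x\in X:=\{x:\xi\in\Omega\}. \tag{2}$$
Each $F(\cdot,u)$ is locally Lipschitz on the whole state space. The objective is
$$|\eta(t)|\le\beta(|\eta(0)|,t)+r. \tag{3}$$

**Definition 1.** System (2) is *controllable with bound* $\beta\in\mathcal{KL}$ if, for all $x(0)\in X$ and $H,r>0$, some piecewise constant input achieves (3) on $[0,H]$.

This is an open-loop property, namely the approximate form of global asymptotic controllability.

### B. Information Transmission over Multiple Networks

The coordinates of $x$ are divided into blocks $x^1,\dots,x^N$, and block $i$ is carried by network $i$.

**Assumption 1.** Network $i$ samples at instants $t^i_0<t^i_1<\cdots$ that tend to infinity, and delivers with delays $\tau^i_j$. For some $T>0$,
$$0\le t_0^i\le T,\qquad t^i_{j+1}-t^i_j\le T,\qquad 0\le\tau^i_j\le\tfrac13(t^i_{j+1}-t^i_j).$$

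The held value $\hat x^i$ equals $x^i(t^i_j)$ from time $t^i_j+\tau^i_j$ until the next arrival. Initially, $|\hat x(0)-x(0)|\le T$. The controller is memoryless and acts directly on the plant:
$$u(t)=k(\hat x(t)). \tag{4}$$
The input is piecewise constant, so $k$ may be any function. As in [6], the sampling intervals have no lower bound. Round-Robin scheduling is included by regarding each node as a network.

**Definition 2.** System (2) is *trackable over the networks with bound* $\beta$ if, for all $R,r>0$, there are $k$ and $T>0$ with the following property. Under Assumption 1, every solution of (2), (4) with $|\eta(0)|\le R$ satisfies (3) for all $t\ge0$.

## IV. Development of a Lyapunov Function

We first turn controllability into a nonsmooth Lyapunov function. The construction is a variant of the quadratic regularization in [6]; compare [8]. For $\beta$ as in (1), put $W:=\alpha_1(|\eta|)$ and $\overline W:=\alpha_2(|\eta|)$.

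**Lemma 2.** *Let (2) be controllable with bound (1), and let $0<\gamma<c$. There are a locally Lipschitz function $V\ge0$ on the state space, a finite set $U_0\subset U$ and a constant $C$ such that:*

1. *$V\le\overline W$ on $K:=\{x\in X:\overline W\le c\}$.*
2. *The set $Q:=\{x\in X:V\le c+1\}$ is compact, and $W\le V+\gamma$ on $Q$.*
3. *For each $x\in Q$ with $V(x)\ge\gamma$, there are $u\in U_0$ and a vector $p$ with $|p|\le C$ such that, for $|x'-x|\le1$,*
$$V(x')\le V(x)+\langle p,x'-x\rangle+C|x'-x|^2,\qquad \langle p,F(x,u)\rangle\le-V(x). \tag{5}$$

*Proof.* Choose $\gamma'\in(0,\gamma/2)$ such that $W\le3\gamma'$ implies $\overline W<\gamma$. Choose $H$ with $ce^{-H}\le\gamma'$.

By controllability and continuous dependence, $K$ is a finite union of compact sets, each served by one piecewise constant input, such that the resulting trajectories $z$ satisfy
$$W(z(t))\le e^{-t}\overline W(z(0))+\gamma',\qquad t\in[0,H].$$
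Let $U_0$ contain the values of these inputs. Let $L$ be a Lipschitz constant of the corresponding vector fields within distance one of the trajectories. Define
$$V(x):=\min_{z,\ t\in[0,H]}\Big\{e^{-t}\overline W(z(0))+A_t|x-z(t)|^2\Big\},\qquad A_t:=Ae^{-(2L+1)t}.$$
Take $A$ so large that, for $x\in Q$, every minimizer has $|x-z(t)|\le1$ and $|W(x)-W(z(t))|\le\gamma'$. This gives item 2. Taking $t=0$ and $z(0)=x$ gives item 1.

If a minimizer has $t=H$, then $W(x)\le3\gamma'$, and so $V(x)\le\overline W(x)<\gamma$. Hence $t<H$ in item 3. Put $p:=2A_t(x-z(t))$, which gives the first inequality in (5). Let $u$ be the input of $z$ just after $t$. The right derivative in $t$ of the minimized expression is nonnegative, that is,
$$\langle p,F(z(t),u)\rangle\le-V(x)-2LA_t|x-z(t)|^2.$$
Replacing $z(t)$ by $x$ on the left adds at most $2LA_t|x-z(t)|^2$. ∎

With one delay-free network, it suffices to hold the input $u$ from (5) until the next sample. With several networks, $\hat x$ can jump back and forth across a discontinuity of this law. The next section overcomes this difficulty.

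## V. Main Results

### A. Assumption on the Inputs

**Assumption 2.** The input is $u=(u_0,v)\in\mathbb R\times\mathcal V$, and
$$F(x,u)=f(x,v)+u_0\,g(x)$$
with $g$ smooth. At each $x\in X$ with $\eta\ne0$, there is $v\in\mathcal V$ such that $g(x)$ and $f(x,v)$ are linearly independent.

The set $\mathcal V$ is arbitrary and may be a single point. The assumption does not involve the sensors.

### B. Design of the Feedback and the Quantizers

The feedback uses only $u_0=\pm\lambda$, with $\lambda$ large. The plant moves quickly along $g$ until it meets a thin *plate*, on which $u_0$ changes sign. It then slides on the plate with a constant value of $v$, so the plate records a decision. Decisions are changed by thin, sparse *pipes* parallel to $g$. Threshold tests on single coordinates ensure that a pipe either carries the plant all the way to a new plate or leaves it where it was. The use of disjoint transversal discs to interrupt a flow goes back to Wilson [14].

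Let Assumption 2 and the hypothesis of Lemma 2 hold. Fix $c\ge1$, $\gamma\in(0,1/10)$ and $\iota\in(0,1/2)$, and put
$$\mathcal A_j:=\{x\in X:\ j\gamma\le V(x)\le c+1/j\},\qquad j=1,\dots,5.$$
By item 1 of Lemma 2, $\eta\neq0$ on $\mathcal A_1$. Near $\mathcal A_1$, let $\Phi$ be the flow of $\bar g:=g/|g|$, and let $f^\perp$ be the component of $f$ orthogonal to $g$. The flow $\Phi$ preserves $X$, because the input does not act on $\xi$.

Call $v$ *mobile* at $x$ if $|f^\perp(x,v)|\ge m_0$. By compactness, we can choose $m_0\in(0,\gamma/C]$ and a finite set $\mathcal V_0$ that contains a mobile value for each point of $\mathcal A_1$. We include in $\mathcal V_0$ all values of $v$ that occur in $U_0$.

The remaining parameters are chosen in the order $d,D,\rho,\lambda,\delta$. The parameters $d,\rho,\delta$ are sufficiently small, and $D,\lambda$ are sufficiently large. Constants in $O(\cdot)$ depend on none of them, and constants in $O_d(\cdot)$ may depend on $d$. Set
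$$w:=d^{3/4},\qquad \kappa:=d^{5/4},\qquad \ell:=\rho^{1/3},\qquad \varepsilon:=\rho^{3/4}.$$

For $a\in\mathcal A_1$, the formula $x=\Phi^{s}(a+y)$ with $y\perp g(a)$ defines a chart $(s_a,y_a)$ of a fixed radius $\sigma_0$. Its derivative is within $O(|x-a|)$ of an isometry. For $v\in\mathcal V_0$,
$$\dot s_a=u_0|g|+O(1),\qquad \dot y_a=\frac{\partial y_a}{\partial x}f(x,v)=f^\perp(a,v)+O(|x-a|). \tag{6}$$
Thus $u_0$ does not appear in the transversal velocity.

**Step 1: stations and plates.** Take a maximal $d/4$-separated subset of $\mathcal A_1$, and join two of its points if they are at most $20d$ apart. The degrees are $O(1)$.

For each of these points $x'$ within $d/4$ of $\mathcal A_2$, and each sign, consider the vertices within $d/4$ of the arc $\Phi^{\pm[0.6w,\,0.9w]}(x')$. This gives $O(d^{-n})$ sets of size at least $w/(4d)$. Lemma 1 selects points $a$, more than $20d$ apart, that meet all these sets.

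The *station* at a selected point $a$ is the disc $\{s_a=0,\ |y_a|\le3d\}$. Its *core* is the part where $|y_a|\le d$. By construction:

> **(S)** For each $x\in\mathcal A_2$ and each sign, $\Phi^\tau(x)$ lies in a core for some $\tau\in\pm[w/2,w]$.

On the stations define the *cost*
$$\Lambda(x):=V(x)+\kappa\big(|y_a(x)|/d-1\big)_+ .$$

Put $\theta:=d/(5|\mathcal V_0|)$, and give the values $v\in\mathcal V_0$ the distinct levels $s_v=0,5\theta,10\theta,\dots$. For each station $a$ and each $v$ mobile at $a$, define the plate
$$P_{a,v}:=\big\{0\le s_a-s_v\le\theta\,(1-|y_a|/(3d))\big\}.$$
Distinct plates are at least $3\theta$ apart.

The *background law* sets $u_0=-\lambda$ on the plates and $u_0=\lambda$ elsewhere. It uses the value $v$ within distance $\theta$ of $P_{a,v}$, and a fixed element of $\mathcal V_0$ elsewhere. Under this law the face $s_a=s_v$ of a plate is attracting.

**Step 2: destinations.** Let $b\in\mathcal A_4$ lie on a station. Call $\tau$ a *crossing* if $\Phi^\tau(b)$ lies on a station, and write $\Lambda(\tau)$ for its cost.

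Put $\tau_0:=0$ and $I_l:=[\tau_l-2w,\tau_l+2w]$. Let $\tau_{l+1}$ be a crossing of least cost in $I_l$. Stop at the first $m\ge1$ for which
$$V(\Phi^{\tau_m}(b))<3\gamma\qquad\text{or}\qquad\Lambda(\tau_{m+1})>\Lambda(\tau_m)-\kappa/2 .$$
Then $m=O(1/\kappa)$. The *destination* of $b$ is $x^*:=\Phi^{\tau_m}(b)$.

Let $J$ be the smallest interval containing $[-3w/2,3w/2]$ and $[\tau_m-2d,\tau_m+2d]$. The *axis* of $b$ is the arc $\Phi^J(b)$, extended by $d$ at both ends. It lies in $\mathcal A_2$, and each of its parameters is within $3w$ of some $\tau_l$. It has four properties.

**(P1)** *Every crossing within $2d$ of $J$ has cost at least $\Lambda(x^*)$.*

Indeed, $\tau_m$ has least cost in the interval $\bigcup_{l<m}I_l$. A parameter within $2d$ of $J$ that lies outside this interval is within $4d$ of $\tau_m$, where there is no other crossing.

**(P2)** *Between any point of the axis and $x^*$, the function $V$ exceeds its value at that point by at most $O(w)$.*

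If the point is within $3w$ of $\tau_l$, the rest of the way stays within $3w$ of $\tau_l,\dots,\tau_m$, whose costs do not increase.

**(P3)** *The map $(s,y)\mapsto\Phi^s(b+y)$, with $y$ parallel to the station of $b$, defines coordinates $(s_b,y_b)$ around the whole axis. Their radius and derivative bounds depend only on $d$.*

The axis has length $O_d(1)$, so we only need to exclude near returns. Parameters less than $\sigma_0/2$ apart lie in a common chart. Parameters farther apart are close to iterates whose indices differ by at least $\sigma_0/(5w)$. The corresponding values of $V$ differ by at least
$$\big(\sigma_0/(5w)-1\big)\kappa/2-O(w),$$
which is positive because $\kappa/w=d^{1/2}\gg w$. The distance between the two points is therefore bounded below in terms of $d$.

**(P4)** *Suppose that $V(x^*)\ge3\gamma$, and write $x^*=a+y^*$ on its station. Then $|y^*|<2d$, and some $v^*$ is mobile at $a$ and satisfies*
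$$\Lambda(a+y')\le e^{-(1-\iota)t}\Lambda(x^*)\quad\text{if } 0<t\le d\text{ and } y'=y^*+tf^\perp(a,v^*)+O(d\,t). \tag{7}$$

To see this, take $p$ and $u=(u_0,v^*)$ from (5) at $x^*$. Apply (S) in a direction in which $\tau\langle p,\bar g\rangle\le0$. The stopping rule and (5) give
$$\kappa\big(|y^*|/d-1\big)_++\tfrac w2|\langle p,\bar g(x^*)\rangle|<\tfrac\kappa2+O(w^2)<\kappa .$$
Hence $|y^*|<2d$ and $\langle p,\bar g\rangle=O(d^{1/2})$. It follows that
$$\langle p,f^\perp(a,v^*)\rangle\le-V(x^*)+O(d^{1/2})\le-\gamma,$$
so $v^*$ is mobile at $a$. The second term of $\Lambda$ has Lipschitz constant $\kappa/d=d^{1/4}$. Therefore
$$\Lambda(a+y')\le\Lambda(x^*)-t\Lambda(x^*)+O(d^{1/4}t),$$
which gives (7) because $\Lambda(x^*)\ge3\gamma$.

Define the *delivery level* of $b$ as $s^*:=\tau_m+s_{v^*}$. This is where the axis meets the attracting face of $P_{a,v^*}$. If $V(x^*)<3\gamma$, put $s^*:=\tau_m$.

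**Step 3: selection of the pipes.** On each station, take a maximal $\rho/16$-separated set of *candidates* among the points of $\mathcal A_4$ with $|y_a|\le2d$. Join two candidates if their axes come within $D\rho$ of each other.

A neighbor of $b$ lies within $O_d(D\rho)$ of one of the $O_d(1)$ points at which an orbit segment of $b$ of length $O_d(1)$ crosses a station. The degrees are therefore bounded independently of $\rho$.

For each pair of candidates on one station, consider the candidates within $\rho/4$ of the segment joining them. Retain this set if it has at least $\rho^{-1/8}$ elements. The number of sets is polynomial in $1/\rho$. By Lemma 1, some family of nonadjacent candidates meets all retained sets. These candidates index the pipes.

**Step 4: the feedback.** Around the axis of a selected $b$, consider the region $|y_b|<3\rho$. At each axis point $z$ with parameter $s^*+j\ell$, $j\in\mathbb Z\setminus\{0\}$, choose a coordinate $x_\nu$ with $|\bar g_\nu(z)|\ge n^{-1/2}$. Cut the region near $z$ by the hyperplane $x_\nu=z_\nu$. The cut is called a *facet*, and it lies within $O_d(\rho)\ll\ell$ of $z$.

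The facets divide the region into *compartments*. The pipe consists of the compartments needed to cover $\Phi^J(b)$, and one more at each end. The two end compartments are given *radius* zero. Every other compartment is given radius $2\rho-j\rho^2$, where $j$ is the number of facets between it and the delivery level. These radii exceed $\rho$.

The axes are $D\rho$ apart and extend at least $d/2$ beyond the pipes. For large $D$, the pipes are therefore disjoint, and:

> **(D)** If two points of different pipes are within $O_d(\ell)$ of each other, their $y$-coordinates differ by at least $D\rho/2$ in every chart centered within $O(w)$ of them.

The feedback equals the background law, with two changes in each compartment.

- The value $v$ is constant. If the compartment comes within $\theta$ of a plate, it is the value of that plate. Otherwise it is a value that is mobile at an axis point of the compartment.
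- Where $|y_b|$ is less than the radius of the compartment, $u_0=\lambda$ if $s_b<s^*$, and $u_0=-\lambda$ otherwise.

We call the direction toward the delivery level *inward*.

**Step 5: the quantizers.** Partition each coordinate into finitely many half-open intervals, whose endpoints include all facet levels of that coordinate. Make the intervals short on a range that covers a neighborhood of $Q$. Evaluate the feedback at the midpoint of the resulting cell, and at any point of an unbounded cell. This defines $k$.

From now on, $\hat x$ denotes the quantized held value. Since $k$ takes finitely many values, we can choose the mesh and $T$ so that, while the solution is in $Q$, we have $|\hat x-x|\le\delta$ and the state moves by at most $\delta$ in time $3T$. The side of a facet on which $\hat x$ lies is decided by the last sample of a single coordinate, and depends monotonically on that sample.

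### C. Tracking Performance Analysis

In Lemmas 3 and 4 we consider times $t\ge3T$. All assertions apply as long as the solution remains in $\mathcal A_5$.

We say that pipe $b$ *fires* at time $t$ in either of two cases:

- **(F1)** $|s_b(x(t))|\le5w/4$ and $|y_b(x(t))|\le\rho/2$.
- **(F2)** At time $t$, the held value $\hat x$ passes inward through a facet, leaving a compartment of radius $r'$, and $|y_b(x(t))|\le r'+\rho^2/2$.

A *delivery* by $b$ is a time at which $|s_b(x)-s^*|\le\rho$ and $|y_b(x)|\le2\rho$.

**Lemma 3.**

1. *If a pipe fires, the solution travels inward along it and is delivered within time $O_d(1/\lambda)$.*
2. *Suppose that $\hat x$ passes inward through a facet at time $t$, and that the background law points outward within distance $\rho$ of $x(t)$. Then the pipe fires.*

*Proof.* Let $x_\nu$ be the coordinate of a facet, and suppose that it is sampled at $t_j$ and $t_{j+1}$ while the state is within $O_d(\ell)$ of the facet. Between these instants, $|\dot x_\nu|$ is within one quarter of $\lambda|g_\nu(z)|$ in relative terms. Since $\frac34\cdot\frac23>\frac54\cdot\frac13$, Assumption 1 gives:

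> **(L)** If $u_0$ is constant from the arrival of sample $j$ until $t_{j+1}$, then $x_\nu(t_{j+1})-x_\nu(t_j)$ has the sign of $u_0g_\nu(z)$.

*Item 1.* In time $O_d(1/\lambda)$, the coordinate $y_b(\hat x)$ stays within $O_d(1/\lambda+\delta)<\rho^2/2$ of $y_b(x(t))$. In case (F1), it therefore stays below all positive radii, and $u_0$ points inward until delivery.

In case (F2), the same holds as long as $\hat x$ is on the inner side of the facet just passed. By (L), each following sample of $x_\nu$ lies farther inward than the previous one. Once the state is $\ell/2$ beyond the facet, the error $\delta$ is too small to place $\hat x$ on the outer side. Thus $\hat x$ does not return, and the state moves inward at a speed of order $\lambda$.

*Item 2.* The new sample of $x_\nu$ is on the inner side, and the previous one is on the outer side. By (L), $u_0$ pointed inward at some instant when the previous sample was held. This differs from the background law. At that instant, $\hat x$ was therefore in the outer compartment with $|y_b(\hat x)|<r'$. Hence $|y_b(x(t))|\le r'+O_d(\delta)$, which gives (F2). ∎

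Consider a solution arc of duration at most $\ell$ in one of the charts $(s,y)$. A *gate* is an $s$-interval of length $10\ell$ such that the background law has one sign within distance $\rho$ of the part of the arc over this interval.

**Lemma 4.**

1. *Suppose that for a time $\varepsilon$ the solution stays in a ball of radius $O_d(\ell)$, and $v$ is constant with $|f^\perp|\ge m_0/2$. Then some pipe fires during that time.*
2. *If the solution traverses a gate against the background law, then a pipe that points in the direction of travel fires during the traversal.*
3. *From any time $t_0$, some pipe fires within time $\ell$. Until then, the solution stays within $O(w)$ of $x(t_0)$.*

*Proof. Item 1.* By (S), there is a station $a$ with $|s_a|\le5w/4$ and $|y_a|\le2d$ along the arc. By (6), the curve $a+y_a(x(t))$ is within $O_d(\ell\varepsilon)=o(\rho)$ of a straight segment of length at least $m_0\varepsilon/4$.

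The curve lies in $\mathcal A_4$, so each of its points is within $\rho/16$ of a candidate. Take such candidates for its two endpoints. The set associated with this pair in Step 3 has at least a constant times $\varepsilon/\rho=\rho^{-1/4}$ elements, so it contains a selected $b$. The curve passes within $\rho/4+\rho/16+o(\rho)$ of $b$, and (F1) holds there.

*An observation.* Suppose that an arc stays in a ball of radius $O_d(\ell)$, and that the background law has one sign within distance $\rho$ of the arc. Call an instant *active* if $u_0$ has the other sign. At an active instant, $\hat x$ lies in a compartment of positive radius, with $|y_b|<2\rho$.

During an inactive period, $s$ is monotone with speed of order $\lambda$. Such a period therefore lasts $O_d(1/\lambda)$, and $y$ changes by $O_d(1/\lambda)$. By (D), all active instants belong to the same pipe. Moreover, $\hat x$ stays in that pipe between any two of them.

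*Item 2.* Restrict the traversal so that $s$ is at an endpoint of the gate only at its first and last instants. There are active instants arbitrarily close to both. By the observation, $\hat x$ moves through the gate inside one pipe. This pipe still points in the direction of travel at the far end of the gate. Hence $\hat x$ passes inward through a facet in the middle of the gate, and Lemma 3, item 2, applies.

*Item 3.* Use the chart centered at $x(t_0)$, and consider times up to $t_0+\ell$ before any firing. While $|s|\le2w$, we have $|y|=O(\ell)$.

There are $O_d(1)$ plates nearby, and each is the region between two Lipschitz graphs over $y$. Remove from $[-2w,2w]$ intervals of length $O_d(\ell)$ around the heights of these graphs at $y=0$. Fill the remainder with disjoint gates, leaving gaps of length $O_d(\ell)$. By item 2, each gate can be traversed in only one direction, and hence at most once.

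By (S), one gate in $(0,2w)$ lies inside a plate and points downward. Another gate, in $(-2w,0)$, lies just below a plate and points upward. Thus $|s|<2w$ throughout, which proves the second assertion.

Suppose that no pipe fires by time $t_0+\ell$. There are $O_d(1/\ell)$ gates, so some time interval of length at least $\ell^2/O_d(1)$ contains no traversal. On it the solution stays in a ball of radius $O_d(\ell)$. Note that $\ell^2\gg\varepsilon$.

If this ball comes within $\theta/2$ of a plate, then $v$ is the value of that plate. Item 1 gives a contradiction.

Otherwise the background law is $+\lambda$ around the ball. By the observation, $\hat x$ stays in one pipe, except for initial and final periods of length $O_d(1/\lambda)$. Its delivery level is not nearby, since it lies on a plate or outside $\mathcal A_4$. The background law therefore points outward. By Lemma 3, item 2, $\hat x$ passes facets only outward, so it changes compartment $O_d(1)$ times. It stays in some compartment for a time $\varepsilon$, and item 1 again gives a contradiction. ∎

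We can now prove the main result.

**Theorem 1.** *Let Assumption 2 hold, and let the coordinates be assigned in any way to networks that satisfy Assumption 1. Then (2) is trackable over the networks with some $\mathcal{KL}$ bound if and only if it is controllable with some $\mathcal{KL}$ bound.*

*A controllability bound of the form (1) is also a tracking bound. For given $R$ and $r$, the same $k$ and $T$ serve for all assignments, and $k$ is constant on the cells of a finite rectangular grid.*

*Proof.* Closed-loop inputs are piecewise constant, so trackability implies controllability. For the converse, we may assume that the bound has the form (1). Take $c\ge\max\{1,\alpha_2(R)\}$ and use the feedback of Section V-B, which does not depend on the assignment.

*One sliding period.* Suppose that pipe $b$ delivers at time $t_0$ while the solution is in $\mathcal A_5$. Then (P4) applies to its destination $x^*=a+y^*$, and $|s_a-s_{v^*}|=O_d(\rho)$.

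Until $t_0+2\varepsilon$ we have $|y_a|<5d/2$, as long as the solution stays near the plate. The intervals
$$s_{v^*}+[\ell,11\ell]\qquad\text{and}\qquad s_{v^*}-[\ell,11\ell]$$
are then gates that point toward $s_{v^*}$. Pipe $b$ points toward $s_{v^*}$ on both of them. By Lemma 4, item 2, the solution stays within $O(\ell)$ of its position at $t_0$, with $v=v^*$, until a different pipe $b'$ fires.

Such a firing occurs by time $t_0+2\varepsilon$. Otherwise Lemma 4, item 1, applies on $[t_0+\varepsilon,t_0+2\varepsilon]$, where the solution is at least $m_0\varepsilon/4\gg\rho$ from the axis of $b$.

Let $t_0+h$ be the first firing time of a pipe $b'\ne b$. By (D) and (6), $h\ge D\rho/C_1$ for a constant $C_1$. The axis of $b'$ crosses station $a$ at a point $a+y'$, with parameter within $2d$ of its interval $J$, and
$$y'=y^*+hf^\perp(a,v^*)+O(d\,h)+O_d(\rho).$$
For large $D$, the last term is at most $d\,h$. By (7) and (P1), the destination of $b'$ has cost at most $e^{-(1-\iota)h}\Lambda(x^*)$. By Lemma 3, $b'$ delivers after a further time $O_d(1/\lambda)\le\iota h$.

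*Decay in $\mathcal A_5$.* Suppose that the solution is in $\mathcal A_5$ on $[t',t]$, where $t'\ge3T$. By Lemmas 3 and 4 and (P2), a first delivery occurs within time $2\ell$. Both its destination cost and the values of $V$ until then are at most $V(x(t'))+O(w)$.

Iterating the preceding argument gives delivery times $t_j$ and destination costs $\Lambda_j$ with
$$D\rho/C_1\le t_{j+1}-t_j\le3\varepsilon,\qquad \Lambda_{j+1}\le e^{-(1-2\iota)(t_{j+1}-t_j)}\Lambda_j .$$
By (P2), $V\le\Lambda_j+O(w)$ on $[t_j,t_{j+1}]$. These estimates hold up to time $t$ even if the last period is incomplete. For small $d$, they give
$$V(x(t))\le e^{-(1-2\iota)(t-t')}V(x(t'))+\gamma. \tag{8}$$

*Conclusion.* Let $|\eta(0)|\le R$. Then $x(0)\in K$, and $V\le\overline W(x(0))+\gamma$ on $[0,3T]$. Each later visit to $\mathcal A_5$ begins at time $3T$ or at the level $V=5\gamma$. Since $c+2\gamma<c+1/5$, inequality (8) prevents the solution from reaching the outer boundary of $\mathcal A_5$. The solution thus stays in $Q$ and exists for all time.

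For small $\iota$ and $T$, (8) and Lemma 2 yield
$$\alpha_1(|\eta(t)|)\le e^{-t}\alpha_2(|\eta(0)|)+8\gamma,\qquad t\ge0.$$
The function $\alpha_1^{-1}$ is uniformly continuous on $[0,c+1]$. Hence (3) holds if $\gamma$ was chosen small enough. ∎

*Remark 1.* The quantizers are static and finite, and the proof shows that their range is never exceeded. After its first sample, a sensor needs to transmit only when its quantized value changes. This decentralized event-triggering rule leaves the input unchanged.

*Remark 2.* Compared with [1], Theorem 1 assumes neither a continuous controller nor a Lyapunov function, but it gives no practical estimate of $T$, and its gains are large. Unlike the feedback of [6], ours depends on $R$ and $r$. There is no conflict with [9], because property (L) uses noise-free threshold comparisons. Under Assumption 2, asynchronous sampling is thus a milder perturbation than measurement noise.

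### D. Limits of the Result

Let $Z\subset\mathbb R^2$ be the closed set
$$Z:=\big([-1,\infty)\times[1,2]\big)\cup\big([-1,1]\times[2,3]\big)\cup\big((-\infty,1]\times[3,4]\big),$$
and let $\psi\ge0$ be a smooth function that vanishes exactly on $Z$. Consider the systems
$$\dot x_1=u,\quad \dot x_2=u+(x_1-x_2)\,\psi(x_1,x_1-x_2),\qquad u\in\mathbb R,\quad \eta=x\in\mathbb R^2, \tag{9}$$
$$\dot x_1=u,\quad\dot x_2=1,\qquad u\in[\tfrac12,\tfrac32],\quad \eta=x_1-x_2\in\mathbb T,\quad x\in\mathbb T^2. \tag{10}$$
System (9) has the constant input field $(1,1)$ and violates only the rank condition in Assumption 2. System (10) violates only the requirement that the input be unconstrained.

**Theorem 2.** *Systems (9) and (10) are controllable with $\mathcal{KL}$ bounds, using bounded inputs. Neither is trackable with any $\mathcal{KL}$ bound when $x_1$ and $x_2$ use two independent networks. This holds even without delays and for arbitrary functions $k$.*

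*Proof for (9).* Put $s:=x_1$ and $y:=x_1-x_2$, so that $\dot s=u$ and $\dot y=-y\psi(s,y)$. The following strategy uses $|u|\le1$.

- If $y>5/2$, move $s$ to $2$ and wait until $y\le5/2$.
- If then $y>1/2$, move $s$ to $-2$ and wait until $y\le1/2$.
- Finally move $s$ to $0$ and keep it there.

The waiting times are bounded on compact sets, $|y|$ never increases, and only the last step is used near the origin. This gives a $\mathcal{KL}$ bound.

Suppose that (9) is trackable. Then there are $k$ and $T$ such that all solutions starting in $B:=[-1,1]\times[1,4]$ leave $Z$ within a common finite time. We write $k$ as a function of $(s,y)$. It has no zero in $B$, since a zero gives a constant solution.

*Simultaneous samples.* Suppose that $k$ points inward at the endpoints of a horizontal segment or half-line contained in $Z$. Sample both coordinates whenever time $T$ has elapsed or an endpoint is reached. These instants do not accumulate, and the solution never leaves $Z$. Consequently, in $B$:

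- $k<0$ for $y\le2$, and $k>0$ for $y\ge3$;
- on each horizontal line, the negative values of $k$ lie to the left of the positive ones.

*Asynchronous samples.* Suppose that $k(s,y)=a>0$ and $k(s,y-z)=-b<0$, where $z>0$, both points lie in $B$, and $s+z\le1$. Start at $(s,y)$ with exact held values.

After time $z/a$, sample only $x_2$. The controller now sees $(s,y-z)$. After a further time $z/b$, the plant is back at $(s,y)$, and we sample both coordinates. If $z/a+z/b\le T$, this cycle can be repeated forever. Hence
$$\min\{a,b\}<2z/T. \tag{11}$$

*Counting slow points.* Take the grid of spacing $1/q$ on $[-1,0]\times[1,4]$. We claim that, for $1\le j\le q$, every column has at least $j$ points with $|k|<2j/(qT)$.

Suppose that a column has fewer, and delete them. Points of both signs remain. Some remaining negative point then lies below a remaining positive point, at distance at most $j/q$. This contradicts (11).

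Give each grid point the weight $\min\{T,1/(q|k|)\}$. Each column has total weight at least
$$\sum_{j=1}^q\frac{T}{2j}\ge\frac T2\ln q .$$
There are $q+1$ columns and $3q+1$ rows. In some row, the points of one sign therefore have total weight at least $(T/12)\ln q$.

Start at the leftmost of these points if the sign is positive, and at the rightmost if it is negative. Sample both coordinates at every grid point, and whenever time $T$ has elapsed. The solution moves monotonically through these points. The time from each one to the next is at least its weight. The solution thus stays in $Z$ for at least $(T/12)\ln q-T$. Letting $q\to\infty$ gives a contradiction.

*Proof for (10).* One of the inputs $1\pm\frac12$ brings $\eta$ to zero at speed $1/2$, and $u=1$ keeps it there. So the system is controllable.

Fix any $k$ and $T$, and take a uniform grid on $\mathbb T$ with spacing at most $T/2$. Let each network sample whenever its angle reaches a grid point. Let the initial held value be $\lfloor x(0)\rfloor$, where $\lfloor\cdot\rfloor$ rounds each angle down to the grid. Assumption 1 holds, and the closed loop is
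$$\dot x=\big(k(\lfloor x\rfloor),1\big).$$

Both angles increase at rate at least $1/2$. Any uniform limit of solutions therefore meets the grid lines at isolated times and solves the equation between those times. Such a solution is determined by its initial state. Hence solutions depend continuously on the initial state, however discontinuous $k$ is.

Set $x_2(0)=0$. For each $t$, the circle map $x_1(0)\mapsto\eta(t)$ is homotopic to the identity and is therefore onto. Some solution thus has $|\eta(t)|=\pi$. For large $t$, this excludes (3) whenever $r<\pi$. ∎

## VI. Examples

*Two independent inputs.* Consider
$$\dot x_{\rm p}=f_0(x_{\rm p})+\sum_{j=1}^m u_jg_j(x_{\rm p}),\qquad u\in\mathbb R^m,$$
with smooth vector fields. If $g_1$ and $g_2$ are everywhere independent, Assumption 2 holds with $g=g_1$. This includes the nonholonomic integrator, chained systems, and mechanical systems with at least two independent forces.

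For instance, the unicycle $\dot x_1=u_1\cos x_3$, $\dot x_2=u_1\sin x_3$, $\dot x_3=u_2$ is asymptotically controllable but has no continuous stabilizing state feedback [5]. By Theorem 1, a finite table parks it from any bounded set to any accuracy, even if its three coordinates use three independent, sufficiently fast networks.

*One input and a moving reference.* Suppose that the plant has one unconstrained affine input with a smooth, nowhere vanishing vector field, and that $f_{\rm r}$ has no zero in $\Omega$. Then Assumption 2 holds, because $f$ has a nonzero $\xi$-component and $g$ has none.

In particular, (10) describes a rotor that must lock onto a rotating reference from every initial phase. If both angles share a fast delay-free network, the law $u=1-\frac12\operatorname{sgn}\hat\eta$, with $\hat\eta\in(-\pi,\pi]$, achieves practical tracking. If they use independent networks, no memoryless law does, by Theorem 2. If the speed constraint is removed, tracking is possible again, by Theorem 1.

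## VII. Conclusions

Asymptotic controllability does not imply memoryless stabilizability over two independent networks. With one unconstrained affine input and a pointwise rank condition, it does characterize semiglobal practical tracking, over any number of sensor networks whose delays are at most one third of their sampling intervals. Networked actuators, partial measurements, useful bounds on the sampling period, and a characterization for bounded inputs are not treated here.
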